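# Nonparametric GARCH: Limit Laws and Efficient Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We develop a distribution theory for nonparametric GARCH$(p,q)$ models, in which the conditional variance is an unknown function of lagged returns and of its own unobserved lags. The theory covers all lag orders and every Hölder smoothness $\beta>1$, without sample splitting. We show that iterated least squares over piecewise polynomials has the same leading stochastic error as the infeasible regression on the true lagged variances. This benchmark turns out to be inefficient. We compute the local Fisher information of the recursion map and show that one backward pass through the fitted recursion attains the resulting bound under Gaussian innovations. The gain can be arbitrarily large when volatility is persistent. We obtain normal limits at the nonparametric rate at almost every state, together with confidence intervals for the next conditional variance. For smoother maps, equivalence with the infeasible regression holds uniformly on compact sets.

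## 1. Introduction

A volatility model is used to describe how shocks move the conditional variance and to forecast that variance. Both uses call for a measure of estimation uncertainty. For parametric ARCH and GARCH models (Engle, 1982; Bollerslev, 1986), likelihood theory supplies standard errors and identifies the best attainable precision. These conclusions depend on a prescribed form for the news impact curve (Engle and Ng, 1993) and for the variance feedback.

Nonparametric GARCH leaves the whole recursion unspecified (Audrino and Bühlmann, 2001). Bühlmann and McNeil (2002) proposed to fit it by repeatedly regressing squared returns on lagged returns and on the variance estimates of the previous round. Meister and Kreiss (2016) and Wechsung and Neumann (2022) obtained rates for other estimators in first-order models. Deng, Shen and Chan (2026) recently treated general lag orders. They proved that a neural version of the iteration attains the minimax mean-squared rate up to logarithmic factors. None of these results gives a limit law, a standard error or an efficiency bound.

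Existing inference concerns simpler structures; see the surveys by Linton (2009) and Linton and Yan (2011). The closest work is Linton and Mammen (2005), who derive pointwise limits and likelihood-based efficiency improvements for $\sigma_t^2=\sum_j\psi_j(\theta)m(Y_{t-j})$. There the unknown function enters linearly and its argument is observed. Giordano and Parrella (2016) give intervals for the variance conditional on one lagged return. Conrad and Mammen (2008) smooth on a latent variance in a semiparametric GARCH-in-mean model. Mammen, Rothe and Schienle (2012) expand regressions on generated covariates, assuming independent data and a uniformly accurate first stage.

In the general recursion, the unknown function generates its own regressors. Their error is as large as the error under study, and it is recycled through a growing number of regressions on the same sample. It need not be uniformly small, because the stationary density may vanish at the edge of its support.

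In this paper, we resolve these difficulties and determine the first-order behavior of the problem. There are three contributions.

1. We derive the limit law of the iteration. For every $\beta>1$, its stochastic error agrees to first order with that of the *oracle regression* of squared returns on the true regressors. For $\beta>2d+1$, a final local polynomial regression is uniformly equivalent to its oracle counterpart.

2. We find the efficiency bound and show that the oracle regression misses it. A local change in the recursion map affects all later variances, and regression uses only the first of them. We construct an estimator that collects the remaining information and attains the bound.

3. We give feasible confidence intervals for the recursion map and for one-step variance forecasts. They require no knowledge of the innovation law or the contraction coefficient.

To our knowledge, these are the first limit laws and the first efficiency theorem for a fully nonparametric GARCH recursion, even of order $(1,1)$.

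Section 2 defines the model and estimators. Section 3 states the main results, Section 4 gives the uniform extension, and Section 5 discusses limitations. All proofs are in the supplementary materials that follow the references.

## 2. Model and Estimators

### 2.1 The model and its impulse responses

Fix $p,q\ge1$ and put $d=p+q$. Write $s_t=\sigma_t^2$ and $\mathcal Y_t=\sigma(Y_u:u\le t)$.

**Model 1 (Nonparametric GARCH).** The returns satisfy
$$
Y_t=\sqrt{s_t}\,\varepsilon_t,\qquad s_t=f(X_t),\qquad X_t=(Y_{t-1},\dots,Y_{t-p},s_{t-1},\dots,s_{t-q}).
$$
The state $X_t$ is $\mathcal Y_{t-1}$-measurable. The innovations are i.i.d. with mean zero and variance one, and $\varepsilon_t$ is independent of $\mathcal Y_{t-1}$.

Set $V_t=Y_t^2-s_t$ and $\kappa=\operatorname{Var}(\varepsilon_t^2)$. Let $b_{t,j}$ be the derivative of $f$ in its $j$th variance input, evaluated at $X_t$. Define
$$
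\Gamma_{t,0}=1,\qquad \Gamma_{t,k}=\sum_{j=1}^{\min(q,k)}b_{t+k,j}\,\Gamma_{t,k-j}\quad(k\ge1). \tag{1}
$$
Thus $\Gamma_{t,k}$ is the response of $s_{t+k}$ to a change in $s_t$ with the returns held fixed. If $X_t$ has stationary density $\pi$, put
$$
\mathcal I_0(x)=\frac{\pi(x)}{f(x)^2},\qquad 
\mathcal I(x)=\pi(x)\,\mathbb E\Big(\sum_{k\ge0}\frac{\Gamma_{0,k}^2}{s_k^2}\,\Big|\,X_0=x\Big). \tag{2}
$$
The function $\mathcal I_0$ is the $k=0$ term of $\mathcal I$. We will show that $\mathcal I_0$ governs the iteration and that $\mathcal I$ governs the best possible estimator.

### 2.2 The iterated estimator and the backward pass

Let $M=\lceil\log^2T\rceil$ and $n=\lceil\log^3T\rceil$. We observe $Y_t$ for $1-n\le t\le T+n$. The $2n$ outer observations serve only as lags and leads. Write $P_TZ=T^{-1}\sum_{t=1}^TZ_t$. Let $0<B_{\min}\le f\le B_{\max}$ be known bounds, and let $\mathcal V$ be the function class of Section 2.3.

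1. **Iterate.** Start from $\hat s_t^{(0)}=B_{\min}$. For $m=1,\dots,M$, form
$$\hat X_t^{(m)}=(Y_{t-1},\dots,Y_{t-p},\hat s_{t-1}^{(m-1)},\dots,\hat s_{t-q}^{(m-1)}).$$
Let $\hat f_m$ be the least-squares fit of $Y_t^2$ on $\hat X_t^{(m)}$ over $\mathcal V$. Let $\hat s_t^{(m)}$ be $\hat f_m(\hat X_t^{(m)})$ clipped to $[B_{\min}/2,2B_{\max}]$. Denote the final values by $\hat f,\hat X_t,\hat s_t$.

2. **Pass backward.** Let $\hat b_t$ be the gradient of $\hat f$ in the variance inputs at $\hat X_t$, projected onto the unit $\ell^1$ ball. Compute $\hat\Gamma_{t,k}$ from (1), and set
$$
\hat U_t=\sum_{k=0}^M\hat\Gamma_{t,k}\frac{Y_{t+k}^2-\hat s_{t+k}}{\hat s_{t+k}^2},\qquad 
\hat W_t=\sum_{k=0}^M\frac{\hat\Gamma_{t,k}^2}{\hat s_{t+k}^2}. \tag{3}
$$
Put $\tilde f=\hat f+\hat\Delta$, where $\hat\Delta$ is the minimum-norm minimizer of $P_T[\hat W\{\hat U/\hat W-v(\hat X)\}^2]$ over $v\in\mathcal V$.

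3. **Average locally.** For a kernel $K$ and a bandwidth $H$, report $\mathcal K\tilde f$, where
$$\mathcal Kv(x)=\int K(u)\,v(x+Hu)\,du.$$

Step 1 is the algorithm of Bühlmann and McNeil (2002) in the least-squares form of Deng, Shen and Chan (2026). Up to truncation and a factor of two, $\hat U_t$ is the quasi-likelihood gradient computed by backpropagation through time (Werbos, 1990). Step 2 is therefore a one-step likelihood correction, in the spirit of Linton and Mammen (2005).

A *kernel* is any Lipschitz function supported in $[-1,1]^d$, and $\|K\|^2=\int K^2$. Put $r=\lceil\beta\rceil-1$. A kernel has *order $\beta$* if it integrates to one and its moments of degrees $1,\dots,r$ vanish. In that case $|\mathcal Kf-f|\le CH^\beta$ for $\beta$-Hölder $f$.

### 2.3 The piecewise polynomial class

Partition $\mathbb R^d$ into half-open cubes of side $h$, and let $Q(x)$ be the cube containing $x$. The *cells* are the cubes that meet $[-\log T,\log T]^p\times[B_{\min}/2,2B_{\max}]^q$. The space $\mathcal V$ consists of functions that are polynomials of degree at most $r$ on each cell and vanish elsewhere. Its dimension is at most $Ch^{-d}\log^pT$.

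We use the monomials in $(x-x_Q)/h$ as a basis, where $x_Q$ is the center of cell $Q$. To make Step 1 well defined in sparsely visited cells, we add $T^{-4}$ times the squared coefficient norm to its mean-squared criterion. We then round the fitted coefficients to multiples of $T^{-4}$. Every regression separates over cells, so Steps 1 and 2 take $T$ times a power of $\log T$ arithmetic operations.

We call a bandwidth $h$ *admissible* if, for some $c,C>0$,
$$
T^{c-1/(d+2)}\le h\le CT^{-1/(2\beta+d)}. \tag{4}
$$
Admissible bandwidths exist exactly when $\beta>1$.

## 3. Statistical Properties

### 3.1 Assumptions

**Assumption 1 (Innovations).** The innovations are sub-Gaussian and have a bounded density.

**Assumption 2 (Smooth contractive recursion).** The map $f:\mathbb R^d\to[B_{\min},B_{\max}]$ has finite Hölder norm of order $\beta>1$. There are $D\in(0,1)$ and positive weights $\omega_j$ summing to one such that
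$$|f(y,s)-f(y,s')|\le D\Big\{\sum_{j=1}^q\omega_j(s_j-s_j')^2\Big\}^{1/2}.$$

Apart from the bounded density and the restriction $\beta>1$, these are the conditions of Deng, Shen and Chan (2026). They imply $\sum_j|b_{t,j}|\le D$ and $|\Gamma_{t,k}|\le D^{k/q}$.

**Assumption 3 (Stationarity and mixing).** The process $(X_t)$ is strictly stationary and geometrically $\beta$-mixing.

**Assumption 4 (Nondegenerate state).** The state has a density $\pi$, and $\int|\pi(x+z)-\pi(x)|\,dx\le C|z|^\eta$ for some $\eta>0$ and all $z$.

Assumption 4 allows $\pi$ to vanish, jump or be unbounded. Some nondegeneracy is needed to identify $f$. For example, if both lag orders are overspecified, the state lies on a hypersurface. The following condition plays the role of the absence of common roots in linear GARCH.

**Proposition 1 (Primitive conditions).** *Suppose that Assumptions 1 and 2 hold, that $(X_t)$ is stationary, and that the innovation density is positive and Lipschitz. Let $\mathcal J=(\partial s_{-j}/\partial Y_{-p-i})_{i,j\le q}$, with the other returns held fixed. If $\mathbb E|\det\mathcal J|^{-a}<\infty$ for some $a>0$, then Assumptions 3 and 4 hold.*

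For order $(1,1)$ the condition is $\mathbb E|\partial_yf(X_0)|^{-a}<\infty$. It holds, for example, with Gaussian innovations and $f(y,s)=c_0+c_1y^2/(1+y^2)+\theta s$ on the invariant variance interval, where $c_0,c_1>0$ and $0<\theta<1$.

### 3.2 Expansions and limit laws

Call a cell $Q$ *regular* if $\pi(Q)>0$ and $\int_Q|\pi-h^{-d}\pi(Q)|\le h^{\eta/2}\pi(Q)$. Let $\mathcal V_0\subset\mathcal V$ consist of the functions supported on regular cells. The population versions of (3) are
$$
U_t=\sum_{k=0}^M\frac{\Gamma_{t,k}V_{t+k}}{s_{t+k}^2},\qquad W_t=\sum_{k=0}^M\frac{\Gamma_{t,k}^2}{s_{t+k}^2}.
$$
Put $\mathcal I_M(x)=\pi(x)\mathbb E(W_0\mid X_0=x)$. Define $\xi,\zeta\in\mathcal V_0$ by
$$
\int v\,\xi\,\pi=P_T[v(X)V],\qquad \int v\,\zeta\,\mathcal I_M=P_T[v(X)U]\qquad(v\in\mathcal V_0). \tag{5}
$$
Neither involves an estimated quantity. The function $\xi$ is the leading stochastic term of the oracle regression over $\mathcal V$. Finally, write $[v](x)=\sup_{Q(x)}|v|$.

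**Theorem 1 (Linear expansions).** *Suppose that Assumptions 1–4 hold and that $h$ is admissible. There are $c>0$ and deterministic functions $\mu,\tilde\mu$, with $\int([\mu]^2+[\tilde\mu]^2)\pi\le Ch^{2\beta}$, such that with probability tending to one,*
$$
|\hat f-f-\xi-\mu|+|\tilde f-f-\zeta-\tilde\mu|\le T^{-c}(Th^d)^{-1/2}
$$
*on a union of cells of $\pi$-measure at least $1-T^{-c}$.*

The generated regressors can therefore change the bias of the iteration, but they leave its leading stochastic term unchanged. Mammen, Rothe and Schienle (2012) found a similar averaging of first-stage noise in two-stage regression. Here it persists through the whole feedback loop. It also holds when the estimation rate is much slower than $T^{-1/4}$.

Taking the cells slightly smaller than $H$ makes $\mu$ and $\tilde\mu$ negligible in Step 3. Define
$$
\delta_H=(TH^d)^{-1/2},\qquad \hat\kappa=P_T(Y^2/\hat s-1)^2,\qquad 
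\hat{\mathcal I}(x)=h^{-d}P_T[\hat W\,1\{\hat X\in Q(x)\}].
$$

**Theorem 2 (Limit laws).** *Suppose that Assumptions 1–4 hold, $H$ is admissible and $h=H/\log T$. Let $T\to\infty$ through a set $\mathbb T$ with $\sum_{T\in\mathbb T}(\log T)^{-2\beta}<\infty$. There is a set $\mathcal X_0$ of $\pi$-measure one such that, for every $x\in\mathcal X_0$ and every kernel $K$,*
$$
\frac{\mathcal K\hat f(x)-\mathcal Kf(x)}{\delta_H}\Rightarrow N\Big(0,\frac{\kappa\|K\|^2}{\mathcal I_0(x)}\Big),\qquad
\frac{\mathcal K\tilde f(x)-\mathcal Kf(x)}{\delta_H}\Rightarrow N\Big(0,\frac{\kappa\|K\|^2}{\mathcal I(x)}\Big).
$$
*Each convergence holds jointly at finitely many distinct points, with independent limits. Moreover, $\hat\kappa\to\kappa$ and $\hat{\mathcal I}(x)\to\mathcal I(x)$ in probability.*

The restriction to $\mathbb T$ has no first-order cost. The set $\{\lfloor e^{\sqrt j}\rfloor:j\ge1\}$ qualifies, and the ratios of its consecutive elements tend to one. Any sample can be cut to such a length by dropping a vanishing fraction of it.

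The theorem allows $H\asymp T^{-1/(2\beta+d)}$. A kernel of order $\beta$ then gives the rate $T^{-\beta/(2\beta+d)}$ without a logarithmic factor. If instead $TH^{2\beta+d}\to0$, then
$$\mathcal K\tilde f(x)\pm z_{1-\alpha/2}\,\delta_H\|K\|\{\hat\kappa/\hat{\mathcal I}(x)\}^{1/2}$$
is an asymptotically exact $1-\alpha$ interval for $f(x)$.

The two estimators have the same leading bias, and their variance ratio is
$$
\frac{\mathcal I(x)}{\mathcal I_0(x)}=1+\sum_{k\ge1}\mathbb E\Big(\Gamma_{0,k}^2\frac{s_0^2}{s_k^2}\,\Big|\,X_0=x\Big).
$$
The backward pass is thus a strict improvement whenever the current variance affects a later one. Suppose that $q=1$ and $\partial_sf=\theta$ on the support of the state. Since $\mathbb E\log(s_0/s_k)=0$, Jensen's inequality shows that the geometric mean of this ratio under $\pi$ is at least $(1-\theta^2)^{-1}$. This exceeds 5 at $\theta=0.9$ and 10 at $\theta=0.95$.

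Related gains from serial structure occur in Xiao et al. (2003) and Linton and Mammen (2005). Formula (2) extends the lag-weighted information of the latter paper to random, unknown impulse responses and a latent argument.

### 3.3 The efficiency bound

We next show that no further improvement is possible under Gaussian innovations. Fix $x\in\mathcal X_0$. For $\phi\in C_c^\infty((-1,1)^d)$, put
$$f_\phi=f+\delta_H\,\phi\{(\cdot-x)/H\}.$$
Let $\mathbb P_\phi$ be the law of the sample generated by $f_\phi$ from an initial state with density $\pi$. These maps are contractive for large $T$. When $H\asymp T^{-1/(2\beta+d)}$, their Hölder norms stay bounded.

**Theorem 3 (Local asymptotic normality and efficiency).** *Under the conditions of Theorem 2, let the innovations be Gaussian. Put $S_T(\phi)=\delta_H\sum_{t=1}^T\phi\{(X_t-x)/H\}U_t$. Under $\mathbb P_0$,*
$$
\log\frac{d\mathbb P_\phi}{d\mathbb P_0}=\tfrac12S_T(\phi)-\tfrac14\mathcal I(x)\|\phi\|^2+o_P(1),\qquad S_T(\phi)\Rightarrow N(0,2\mathcal I(x)\|\phi\|^2).
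$$
*For every kernel $K$, every estimator sequence $\hat\vartheta_T$, and every bounded, continuous, nondecreasing loss $\ell\ge0$,*
$$
\sup_{F\text{ finite}}\liminf_{T}\max_{\phi\in F}\mathbb E_\phi\,\ell\Big(\frac{|\hat\vartheta_T-\mathcal Kf_\phi(x)|}{\delta_H}\Big)\ \ge\ \mathbb E\,\ell\Big(\Big|N\Big(0,\frac{2\|K\|^2}{\mathcal I(x)}\Big)\Big|\Big).
$$
*The estimator $\mathcal K\tilde f(x)$ attains equality.*

Locally, the problem reduces to observing $\phi$ in Gaussian white noise with variance $2/\mathcal I(x)$. The single estimator $\tilde f$ reproduces this observation for all kernels. The iteration and the oracle regression have the larger noise variance $2/\mathcal I_0(x)$.

### 3.4 Confidence intervals for variance forecasts

Consider a date $t\ge T+3n$. Apply the fitted maps to the new returns to obtain $\hat s_u$, $\hat X_u$ and $\hat\Gamma_{u,k}$. Set $\bar s_u=\hat s_u$ for $u<t-M$, and run
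$$\bar s_u=\mathcal K\tilde f(Y_{u-1},\dots,Y_{u-p},\bar s_{u-1},\dots,\bar s_{u-q}),\qquad u=t-M,\dots,t.$$

**Corollary 1 (Forecast intervals).** *Suppose that Assumptions 1–4 hold, $H$ is admissible, $TH^{2\beta+d}\to0$, $h=H/\log T$, and $K$ has order $\beta$. As $T\to\infty$ through all integers,*
$$
\frac{\bar s_t-s_t}{\hat\tau_t}\Rightarrow N(0,1),\qquad 
\hat\tau_t^2=\hat\kappa\|K\|^2\delta_H^2\sum_{k=0}^M\frac{\hat\Gamma_{t-k,k}^2}{\hat{\mathcal I}(\hat X_{t-k})}.
$$

The interval $\bar s_t\pm z_{1-\alpha/2}\hat\tau_t$ uses only returns observed before date $t$. It widens when the recent path has visited states about which the sample carries little information.

## 4. Uniform Extension

The preceding limits hold at almost every state. With more smoothness, the oracle property holds uniformly, and only a local condition on the state distribution is needed.

Let $K$ be a nonzero, nonnegative, infinitely differentiable kernel. Let $\check f$ be the local polynomial regression of degree $r$ of $Y_t^2$ on $\hat X_t$, with kernel $K$ and bandwidth $H$. Let $\check f^{\rm or}$ be the same regression on $X_t$.

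**Theorem 4 (Uniform oracle equivalence).** *Suppose that Assumptions 1–3 hold with $\beta>2d+1$. Suppose that $X_0$ has a positive continuous density on a neighborhood of a compact set $\mathcal C$. Take $H=T^{-1/(2\beta+d)+o(1)}$ and $h=H^2$. Then, for some $c>0$,*
$$
\sup_{x\in\mathcal C}|\check f(x)-\check f^{\rm or}(x)|=O_P(T^{-c}\delta_H).
$$

The difference is smaller than the standard error by a power of $T$. Limit theorems for the oracle smoother therefore transfer to $\check f$. This includes limits for its logarithmically normalized maximal deviation, on which simultaneous bands are based.

## 5. Conclusion

Iterated regression reproduces the stochastic error of a regression on the true lagged variances. It nevertheless discards the information carried by later variances. One backward pass recovers this information, attains the Gaussian efficiency bound, and leads to feasible confidence intervals.

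The results concern piecewise polynomial fits, and we do not claim a limit law for neural least squares. As in Deng, Shen and Chan (2026), the variance is bounded and the recursion is contractive. Efficiency is proved at almost every state, while Theorem 4 concerns the oracle benchmark only. Uniformly efficient bands, adaptation to a non-Gaussian innovation density, and finite-sample performance remain to be studied.

---

# Supplementary Materials

Section S.1 collects the tools. Sections S.2–S.6 prove the four theorems and the corollary in their order of appearance, and Section S.7 proves Proposition 1.

We apply the fitted maps to an independent stationary copy of the process. The symbol $P$ denotes expectation or probability over this copy with the fits held fixed, and $\|\cdot\|_k$ is the corresponding norm. We omit the time index $0$ and identify a function $v$ with the variable $v(X)$. The symbols $\mathbb E$ and $\mathbb P$ refer to the sample.

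Write $a\lesssim b$, or $a=\tilde O(b)$, for $|a|\le T^{o(1)}b$. Write $a\ll b$ if $|a|\le T^{-c}b$ for some $c>0$ and all large $T$. For sample-dependent quantities, these relations hold on an event $\Omega_T$ with $\mathbb P(\Omega_T)\to1$. Their exponents are deterministic and uniform over iterations. We shrink $\Omega_T$ finitely many times, starting from the event that $|Y_t|,|\varepsilon_t|\le\log T$ at all observed dates.

Put $\delta=(Th^d)^{-1/2}$. Admissibility gives
$$h^\beta\le C\delta,\qquad \delta\ll h,\qquad \dim\mathcal V/T\lesssim\delta^2.$$
Let $f_h\in\mathcal V$ be the cellwise Taylor polynomial of $f$. On each cell, $|f_h-f|\le Ch^\beta$ and $|\nabla(f_h-f)|\le Ch^{\beta-1}$.

## S.1 Proof preliminaries

For $j\ge1$, the state $X_j$ contains $Y_{j-1}$, which has a bounded density given $\mathcal Y_{-1}$. Let $v$ be supported on a cube of side $w$, and let $|Z|\le1$. Conditional Cauchy–Schwarz gives
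$$
P\{v(X_j)\ne0\mid\mathcal Y_{-1}\}\le Cw,\qquad \big\|P[Z\,v(X_j)\mid\mathcal Y_{-1}]\big\|_2^2\le Cw\|v\|_2^2. \tag{S.1}
$$

**Lemma S.1 (Concentration).** *Let $\Lambda=1+\max_{|i|\le n}|X_i|^4$. Consider a deterministic family of functions $Z$ of $(X_{-n},\dots,X_n)$ with $|Z|\le T^{o(1)}\Lambda$. Suppose that each member is within $T^{-2}\Lambda$ of one of $e^L$ fixed members, where $L\ge1$. With probability tending to one, uniformly over the family,*
$$|(P_T-P)Z|\lesssim\|Z\|_2\sqrt{L/T}+L/T.$$

*Proof.* The probability that $\Lambda>\log^5T$ is smaller than every power of $T$, and each moment of $\Lambda$ is $T^{o(1)}$. We may therefore assume that the family is finite and bounded by $T^{o(1)}$.

Split the dates into residue classes modulo $3n$. Within a class, the windows are separated by $n$ dates. Berbee's (1979) lemma replaces each window by a copy independent of the earlier ones, with failure probability at most the mixing coefficient at lag $n$. The total failure probability tends to zero. Apply Bernstein's inequality in each class at level $e^{-L}T^{-2}$ and take a union bound. ∎

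Comparison with $v=0$ in the penalized criterion shows that the fitted coefficients are at most $T^3$ on $\Omega_T$. Hence $(\hat f_1,\dots,\hat f_M)$ lies in a deterministic set of log-cardinality $\lesssim h^{-d}$. Working uniformly over whole sequences of fits is the device of Deng, Shen and Chan (2026).

A *test function* is a function bounded by one that is a polynomial of degree at most $2r$ on each cell and vanishes elsewhere. Test functions have a $T^{-3}$-net of log-cardinality $\lesssim h^{-d}$. Thus
$$
|(P_T-P)Z|\lesssim\delta\|Z\|_2+\delta^2 \tag{S.2}
$$
for the variables below that are built from the true process, the fits $\hat f_1,\dots,\hat f_M$, and a test function.

Define
$$e^{(m)}=\hat s^{(m)}-s,\qquad g^{(m)}=\hat f_m(\hat X^{(m)})-s,\qquad z^{(m)}=f_h(\hat X^{(m)})-s.$$

**Lemma S.2 (Rate and normal equations).** *Under Assumptions 1–3, for $M/2\le m\le M$ and test functions $v\in\mathcal V$,*
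$$
P_T(e^{(m)})^2+\|e^{(m)}\|_2^2\lesssim\delta^2, \tag{S.3}
$$
$$
|P_T[v(\hat X^{(m)})(V-g^{(m)})]|+|P_T[v(\hat X^{(m)})(V-e^{(m)})]|\lesssim\delta^2. \tag{S.4}
$$

*Proof.* The rate argument follows Deng, Shen and Chan (2026). For a deterministic sequence of candidate fits, $A_t=g_t^{(m)}-z_t^{(m)}$ is predictable and bounded by $CT^3$. Truncate $V_t$ to $\{|\varepsilon_t|\le\log T\}$ and center it conditionally. Call the result $\bar V_t$. On $\Omega_T$ it differs from $V_t$ by less than any power of $T$. Hoeffding's lemma gives
$$\mathbb E\exp\Big\{\lambda\sum_tA_t\bar V_t-C\lambda^2\log^4T\sum_tA_t^2\Big\}\le1.$$
Fix $\tau>0$ and take $\lambda$ proportional to $\tau/\log^4T$. A union bound over candidates gives $2P_T[AV]\le\tau P_TA^2+\tilde O(\delta^2)$.

Compare $\hat f_m$ with $f_h$ in the criterion. The penalty and rounding contribute at most $T^{-1}$, so
$$(1-2\tau)P_T(g^{(m)})^2\le(1+2\tau)P_T(z^{(m)})^2+\tilde O(\delta^2).$$
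Contraction gives
$$P_T(z^{(m)})^2\le(1+\tau)D^2P_T(e^{(m-1)})^2+C_\tau(h^{2\beta}+T^{-1}).$$
Since $|e^{(m)}|\le|g^{(m)}|$, a small $\tau$ yields a contracting recursion. Hence $P_T(g^{(m)})^2\lesssim\delta^2$ for $m\ge M/2$. Applying (S.2) to the bounded variable $(e^{(m)})^2$ completes (S.3).

The penalty and rounding perturb each normal equation by $\tilde O(T^{-2})$, and there are at most $T$ equations. This bounds the first term of (S.4). Clipping acts only if $|g^{(m)}|\ge B_{\min}/2$. Thus $|g^{(m)}-e^{(m)}|\le C(g^{(m)})^2$, which bounds the second term. ∎

**Regular cells.** Assumption 4 implies
$$\sum_Q\int_Q|\pi-h^{-d}\pi(Q)|\le Ch^\eta.$$
Hence $X$ lies outside the regular cells with probability $\ll1$. Also, $X$ is within $\tau h$ of a grid face with probability at most $C(\tau+h^\eta)$. Take $\tau=(\delta/h)^{1/2}$ and use (S.3). For $m\ge M/2+1$, outside an event of probability $\ll1$, the points $X$ and $\hat X^{(m)}$ share a regular cell and are within $\tau h$ of each other. Cellwise polynomials satisfy $|\nabla v|\le C[v]/h$. Therefore, uniformly over test functions,
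$$
\|v(\hat X^{(m)})-v(X)\|_2\ll1. \tag{S.5}
$$

On a regular cell, equivalence of norms for polynomials gives $\int_Q|v|\pi\ge c\,\pi(Q)\sup_Q|v|$. In particular, $\|[v]\|_k\le C\|v\|_k$ for $v\in\mathcal V_0$ and $k=1,2$.

Let $W^\circ$ be $1$ or $W$. Both are bounded above and away from zero. Suppose that $w\in\mathcal V_0$ satisfies $P[vW^\circ w]=\int v\,d\nu$ for all $v\in\mathcal V_0$, where $\nu$ is a signed measure. Taking $v=w1_Q$ gives
$$
\pi(Q)\sup_Q|w|\le C|\nu|(Q). \tag{S.6}
$$
Define $\Pi_{W^\circ}Z\in\mathcal V_0$ by $P[vW^\circ\Pi_{W^\circ}Z]=P[vZ]$ for $v\in\mathcal V_0$. By (S.6), this operator is bounded on $L^1$ and $L^2$, uniformly in $T$. The operator $\Pi=\Pi_1$ is the orthogonal projection onto $\mathcal V_0$.

Martingale orthogonality, applied to each lag in $U$ separately, gives for deterministic $v$
$$
\mathbb E(P_T[v(X)V])^2+\mathbb E(P_T[v(X)U])^2\le C\|v\|_2^2/T. \tag{S.7}
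$$
It follows that $\|\xi\|_2+\|\zeta\|_2\lesssim\delta$ on $\Omega_T$. It also follows that, for any deterministic linear map $\mathsf L:\mathcal V_0\to L^2$,
$$
\mathbb E\|\mathsf L\xi\|_2^2\le C\|\mathsf L\|_{\rm HS}^2/T, \tag{S.8}
$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

Call a variable $Z$ *negligible* if $P(|Z|>T^{-c}\delta)\le T^{-c}$ for some $c>0$. Call a function $v$ negligible if $[v](X)$ is negligible. The bound $\|Z\|_1\ll\delta$ implies that $Z$ is negligible. By Cauchy–Schwarz, the converse holds when $\|Z\|_2\lesssim\delta$.

**Lemma S.3 (Regression on generated inputs).** *Let $X'=\hat X^{(m)}$ with $M/2+1\le m\le M$. Let $(W^\circ,U^\circ,\Xi)$ be $(1,V,\xi)$ or $(W,U,\zeta)$. Suppose that $W',U',R$ are built from the fits as in (S.2) and satisfy*
$$\|W'-W^\circ\|_2+\|U'-U^\circ\|_2\ll1,\qquad P[U'\mid\mathcal Y_{-1}]=0,\qquad\|R\|_2\lesssim\delta.$$
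*Suppose that $\hat v\in\mathcal V$ satisfies $|P_T[v(X')\{W'\hat v(X')-U'-R\}]|\lesssim\delta^2$ for all test functions $v\in\mathcal V$. Then $\hat v-\Xi-\Pi_{W^\circ}R$ is negligible.*

*Proof.* For a test function $v$, the variable $v(X')U'-v(X)U^\circ$ has $P$-mean zero. Its $L^2$ norm is $\ll1$, by (S.5) and $P[(U^\circ)^2\mid\mathcal Y_{-1}]\le C$. Thus (S.2), (S.5) and Cauchy–Schwarz give, uniformly in $v$,
$$|P_T[v(X')W']-P[v(X)W^\circ]|\ll1,$$
$$|P_T[v(X')(U'+R)]-P_T[v(X)U^\circ]-P[v(X)R]|\ll\delta.$$

Let $\mathbf m_Q$ be the vector of basis monomials of $Q$. Put
$$\hat G_Q=P_T[W'\mathbf m_Q\mathbf m_Q^\top(X')],\qquad G_Q=P[W^\circ\mathbf m_Q\mathbf m_Q^\top(X)].$$
Let $\hat\theta_Q$ and $\theta_Q$ be the coefficients of $\hat v$ and of $\Xi+\Pi_{W^\circ}R$. Take $v$ to be a fixed monomial with a freely chosen sign on each cell. Summing over regular cells, we obtain
$$
\sum_Q|\hat G_Q-G_Q|\ll1,\qquad\sum_Q|\hat G_Q\hat\theta_Q-G_Q\theta_Q|\ll\delta. \tag{S.9}
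$$
Also $\sum_Q\pi(Q)|\theta_Q|\lesssim\delta$. By Markov's inequality there is $c>0$ such that, outside cells of total mass $\ll1$,
$$|\hat G_Q-G_Q|\le T^{-2c}\pi(Q),\quad|\hat G_Q\hat\theta_Q-G_Q\theta_Q|\le T^{-c}\delta\pi(Q),\quad|\theta_Q|\le T^c\delta.$$
The least eigenvalue of $G_Q$ is at least a constant times $\pi(Q)$. Hence $|\hat\theta_Q-\theta_Q|\le CT^{-c}\delta$ on the remaining cells. ∎

## S.2 Proof of Theorem 1

We first linearize one iteration with a remainder that is small in $L^1$. We then solve the linear recursion and show that the noise it feeds back into the fitted map is of smaller order. The last step treats the backward pass.

**Linearizing one iteration.** On $\mathcal Y_{-1}$-measurable variables, define
$$\mathsf BZ=\sum_{j=1}^qb_{0,j}Z_{-j},\qquad\mathsf N=(I-\Pi)\mathsf B,$$
where $Z_t$ is the time shift of $Z$. Contraction and stationarity give $\|\mathsf B\|_{2\to2}\le D$, and hence $\|\mathsf N\|_{2\to2}\le D$. Both operators have $L^1$ norm at most some constant $C_1\ge2$. Put $\mathsf A=(I-\mathsf B)^{-1}$, so that $\mathsf AZ=\sum_{k\ge0}\Gamma_{-k,k}Z_{-k}$.

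Let $a=(f_h-f)(X)$, which satisfies $\|a\|_2\le Ch^\beta$. Fix $m\ge M/2+1$ and write $X'=\hat X^{(m)}$. When $X$ and $X'$ share a cell,
$$|z^{(m)}-a-\mathsf Be^{(m-1)}|\le Ch^{\beta-1}|X'-X|+C|X'-X|^{\min(\beta,2)}.$$
The left side has $L^2$ norm $\lesssim\delta$, and the exceptional event has probability $\ll1$. Its $L^1$ norm is therefore $\ll\delta$.

By (S.4), Lemma S.3 applies with $\hat v=\hat f_m-f_h$, $W'=1$, $U'=V$ and $R=-z^{(m)}$. It gives
$$
\hat f_m-f_h=w_m+\text{a negligible function},\qquad w_m=\xi-\Pi(a+\mathsf Be^{(m-1)}). \tag{S.10}
$$
Here $\|[w_m]\|_2\lesssim\delta$. On a shared cell, $|w_m(X')-w_m(X)|\le C[w_m]|X'-X|/h$, and the right side has mean $\lesssim\delta^2/h\ll\delta$. By (S.3), clipping acts with probability $\lesssim\delta^2$. Since $g^{(m)}=z^{(m)}+(\hat f_m-f_h)(X')$, we obtain
$$
e^{(m)}=\xi+(I-\Pi)a+\mathsf Ne^{(m-1)}+\rho_m \tag{S.11}
$$
with $\rho_m$ negligible. Every other term has $L^2$ norm $\lesssim\delta$. Consequently $\|\rho_m\|_1\le T^{-c}\delta$ for some $c>0$, uniformly in $m$.

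**Solving the recursion.** The remainder is small in $L^1$, whereas $\mathsf N$ contracts in $L^2$. We therefore unroll (S.11) only $j=\lfloor c\log T/(2\log C_1)\rfloor$ times. The accumulated remainders have $L^1$ norm at most $C_1^jT^{-c}\delta\le T^{-c/2}\delta$. The initial term and the omitted tail of the Neumann series have $L^2$ norm $\lesssim D^j\delta\ll\delta$. Thus, for $m\in\{M-1,M\}$,
$$\big\|e^{(m)}-(I-\mathsf N)^{-1}\{\xi+(I-\Pi)a\}\big\|_1\ll\delta.$$

**Removing the feedback noise.** Choose an orthonormal basis $(\varphi_i)$ of $\mathcal V_0$ whose members are each supported on one cell. The adjoint of $\mathsf B$ in $L^2(\mathcal Y_{-1})$ is $\mathsf B^*Z=\sum_jP[b_{j,j}Z_j\mid\mathcal Y_{-1}]$. By (S.1),
$$\|\Pi\mathsf B\|_{\rm HS}^2=\sum_i\|\mathsf B^*\varphi_i\|_2^2\le Ch\dim\mathcal V.$$
Hence (S.8) gives $\mathbb E\|\Pi\mathsf B\mathsf A\xi\|_2^2\lesssim h\delta^2$, and so $\|\Pi\mathsf B\mathsf A\xi\|_2\ll\delta$ on $\Omega_T$.

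Define $\mu$ by $\mathsf A\mu=(I-\mathsf N)^{-1}(I-\Pi)a$. Then $\mu=(I-\Pi)a-\Pi\mathsf B\mathsf A\mu$. Thus $\mu$ is $f_h-f$ plus a deterministic element of $\mathcal V_0$, and $\|[\mu]\|_2\le Ch^\beta$. The identity $(I-\mathsf N)^{-1}-\mathsf A=-(I-\mathsf N)^{-1}\Pi\mathsf B\mathsf A$ now yields
$$
\|e^{(m)}-\mathsf A(\xi+\mu)\|_1\ll\delta,\qquad m\in\{M-1,M\}. \tag{S.12}
$$
Substituting this into (S.10) shows that $\hat f-f-\xi-\mu$ is negligible.

**The backward pass.** By (S.10), the polynomial gradient bound and $\delta\ll h$, we have $|\hat b-b|\ll1$ outside an event of probability $\ll1$. Both vectors are bounded, so $\|\hat b-b\|_2\ll1$. Recursion (1) gives
$$|\hat\Gamma_{0,k}|\le1,\qquad|\hat\Gamma_{0,k}-\Gamma_{0,k}|\le\sum_{i=1}^k|\hat b_i-b_i|_1.$$
Therefore $\sum_{k\le M}\|\hat\Gamma_{0,k}/\hat s_k^2-\Gamma_{0,k}/s_k^2\|_2\ll1$ and $\|\hat W-W\|_2\ll1$.

Write $\hat U=U'+R$, where
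$$U'=\sum_{k=0}^M\frac{\hat\Gamma_{0,k}V_k}{\hat s_k^2},\qquad R=-\sum_{k=0}^M\frac{\hat\Gamma_{0,k}e_k^{(M)}}{\hat s_k^2}.$$
On the copy, the coefficient of $V_k$ is $\mathcal Y_{k-1}$-measurable. Thus $U'$ is conditionally centered, $\|U'-U\|_2\ll1$ and $\|R\|_2\lesssim\delta$. By Lemma S.3, $\hat\Delta-\zeta-\Pi_WR$ is negligible. By (S.12),
$$
\Big\|R+\sum_{j\le M}c_j\,(\xi+\mu)(X_j)\Big\|_1\ll\delta,\qquad c_j=\sum_{k=\max(0,j)}^M\frac{\Gamma_{0,k}\Gamma_{j,k-j}}{s_k^2}.
$$
Here $c_0=W$ and $|c_j|\le CD^{|j|/q}$. The $j=0$ stochastic term satisfies $\Pi_W(W\xi)=\xi$.

For $j\ne0$, the map $v\mapsto\Pi[c_jv(X_j)]$ on $\mathcal V_0$ has matrix entries $P[\varphi_i(X_0)c_j\varphi_l(X_j)]$. Condition on the earlier of the two states and apply Bessel's inequality to its basis index. Then apply (S.1) to the basis function at the later state. For either sign of $j$, the squared Hilbert–Schmidt norm is at most $CD^{2|j|/q}h\dim\mathcal V$. Since $\Pi_W=\Pi_W\Pi$, (S.8) gives
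$$\Big\|\Pi_W\sum_{j\ne0}c_j\xi(X_j)\Big\|_2\ll\delta.$$
It follows that $\hat\Delta=\zeta-\xi-\Pi_W\sum_jc_j\mu(X_j)$ up to a negligible function. Adding the expansion of $\hat f$ cancels $\xi$. This proves the theorem with $\tilde\mu=\mu-\Pi_W\sum_jc_j\mu(X_j)$. ∎

## S.3 Proof of Theorem 2

We transfer Theorem 1 from most cells to almost every point and then apply a martingale central limit theorem.

**Regular points.** Put $\mathcal U_x=x+[-2H,2H]^d$. Call $x$ *regular* if $\pi(x)>0$, the cells cover $\mathcal U_x$, and
$$\int_{\mathcal U_x}|\pi(z)-\pi(x)|\,dz\le\tfrac14h^{d+\eta/2}\pi(x).$$
By Assumption 4, the left side has Lebesgue integral at most $CH^{d+\eta}$. The irregular points therefore have $\pi$-measure $\ll1$.

At a regular point, $\pi(\mathcal U_x)\le CH^d\pi(x)$. Moreover, every cell $Q\subset\mathcal U_x$ is regular and has $\pi(Q)\ge h^d\pi(x)/2$. Hence, for any numbers $\Phi_Q\ge0$,
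$$
\int_{x\text{ regular}}\Big\{(h/H)^d\sum_{Q\subset\mathcal U_x}\Phi_Q\Big\}\pi(x)\,dx\le C\sum_Q\Phi_Q\pi(Q). \tag{S.13}
$$

**Remainder and bias.** First let $\Phi_Q$ indicate the exceptional cells of Theorem 1 and Lemma S.3. Since $H/h=\log T$, Fubini's theorem gives
$$\int\mathbb P(\Omega_T\text{ holds and }\mathcal U_x\text{ contains an exceptional cell})\,\pi(x)\,dx\ll1.$$
Next take $\Phi_Q=\sup_Q(\mu^2+\tilde\mu^2)$, and denote the expression in braces by $m_T(x)^2$. Then $|\mathcal K\mu(x)|+|\mathcal K\tilde\mu(x)|\le Cm_T(x)$ at regular points, and
$$
\int_{x\text{ regular}}m_T^2\,\pi\le Ch^{2\beta}\le C\delta_H^2(\log T)^{-2\beta}. \tag{S.14}
$$

After division of (S.14) by $\delta_H^2$, all these bounds are summable over $\mathbb T$. Hence almost every $x$ is eventually regular, satisfies $m_T(x)=o(\delta_H)$, and has no exceptional cell in $\mathcal U_x$ with probability tending to one. Let $\mathcal X_0$ consist of such points that are also Lebesgue points of $\pi$ and $\mathcal I$. Since $T^{-c}\delta=o(\delta_H)$, for $x\in\mathcal X_0$,
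$$\mathcal K(\hat f-f)(x)=\mathcal K\xi(x)+o_P(\delta_H),\qquad\mathcal K(\tilde f-f)(x)=\mathcal K\zeta(x)+o_P(\delta_H).$$

**The equivalent kernel.** Write $K_x(z)=K\{(z-x)/H\}$. Define $k_x\in\mathcal V_0$ by $P[vWk_x]=\int K_xv$ for all $v\in\mathcal V_0$. By (5), $\mathcal K\zeta(x)=H^{-d}P_T[k_x(X)U]$. The function $k_x$ is supported in $\mathcal U_x$, and (S.6) gives $|k_x|\le C/\pi(x)$ at regular points. Thus, at every regular point, (S.7) gives
$$
\mathbb E\{\mathcal K\zeta(x)\}^2\le C\delta_H^2/\pi(x). \tag{S.15}
$$

Let $\bar K_x$ be the cellwise average of $K_x$, so that $|\bar K_x-K_x|\le Ch/H$. For $v\in\mathcal V_0$,
$$P[vW\{k_x-\bar K_x/\mathcal I(x)\}]=\int v\,\{K_x-\bar K_x\mathcal I_M/\mathcal I(x)\}.$$
We have $|\mathcal I_M-\mathcal I|\le CD^{2M/q}\pi$. For $x\in\mathcal X_0$, the last expression in braces therefore has Lebesgue $L^1$ norm $o(H^d)$. Summing (S.6) over cells and using boundedness gives $\|k_x-K_x/\mathcal I(x)\|_2^2=o(H^d)$. By (S.7),
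$$
\delta_H^{-1}\mathcal K(\tilde f-f)(x)=S_T(K)/\mathcal I(x)+o_P(1),\qquad S_T(K)=\delta_H\sum_{t=1}^TK_x(X_t)U_t. \tag{S.16}
$$

**The central limit theorem.** Put $G_t=\sum_{k=0}^M\Gamma_{t-k,k}K_x(X_{t-k})$. This sequence is predictable and bounded. Collecting the terms that contain $V_t$ gives
$$S_T(K)=\delta_H\sum_{t=1}^T\frac{G_t}{s_t}(\varepsilon_t^2-1)+o_P(1),$$
because the boundary terms are $O_P(M\delta_H)$. By (S.1), $P|K_x(X_0)K_x(X_j)|=O(H^{d+1})$ uniformly in $j\ne0$. Stationarity then gives
$$P[G^2/s^2]=\int K_x^2\,\mathcal I_M+O(H^{d+1})=H^d\{\mathcal I(x)\|K\|^2+o(1)\}.$$
By Lemma S.1 with $L=1$, we have $(P_T-P)[G^2/s^2]=o_P(H^d)$. The sum of conditional variances therefore converges in probability to $\kappa\mathcal I(x)\|K\|^2$. The sum of fourth moments is $O(\delta_H^2)$, which gives the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Hence
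$$S_T(K)\Rightarrow N(0,\kappa\mathcal I(x)\|K\|^2).$$

The same calculation applies to linear combinations of kernels at finitely many points. At distinct points their supports are eventually disjoint, which gives joint convergence with independent limits.

For $\hat f$, replace $(W,U)$ by $(1,V)$. The leading term becomes $\pi(x)^{-1}\delta_H\sum_tK_x(X_t)V_t$, with limiting variance $\kappa f(x)^2\|K\|^2/\pi(x)$.

**Standard errors.** The constant-monomial entry of (S.9) shows that, on nonexceptional cells,
$$
\Big|h^d\hat{\mathcal I}(x)-\int_{Q(x)}\mathcal I_M\Big|\le T^{-c}\pi\{Q(x)\}. \tag{S.17}
$$
This proves consistency of $\hat{\mathcal I}$ on $\mathcal X_0$. Finally, $P_T(Y^2/\hat s-\varepsilon^2)^2\lesssim\delta^2$ by (S.3), so $\hat\kappa\to\kappa$. ∎

## S.4 Proof of Theorem 3

**The perturbed variance path.** Work under $\mathbb P_0$. Let $s_t^\phi$ be generated by $f_\phi$ from the same initial state and returns, and put $\Delta_t=s_t^\phi-s_t$. Since $\delta_H/H\to0$, the map $f_\phi$ has contraction coefficient $D+o(1)$. Hence $|\Delta_t|\le C\delta_H$, and
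$$\Delta_t=\delta_H\phi_x(X_t)+\sum_{j=1}^q\{b_{t,j}+o(1)\}\Delta_{t-j}.$$
Here $\phi_x=\phi\{(\cdot-x)/H\}$, and the $o(1)$ is uniform over dates and outcomes.

On sequences with zero initial values, $(\Delta_t)\mapsto(\sum_jb_{t,j}\Delta_{t-j})$ has $\ell^2$ norm at most $D$. Also $\delta_H^2\,\mathbb E\sum_t\phi_x(X_t)^2=O(1)$. Therefore
$$\mathbb E\sum_t\Delta_t^2=O(1),\qquad\mathbb E\sum_t(\Delta_t-\delta_HG_t)^2\to0,$$
where $G_t$ is defined as in Section S.3 with $K=\phi$. In the second bound, the initial dates and the truncation at lag $M$ contribute $O\{\delta_H^2(M+TD^{2M/q})\}$.

**The likelihood ratio.** Put $u_t=\Delta_t/s_t$. Including the initial state in the observation can only help an estimator, and its law does not depend on $\phi$. The log-likelihood ratio is then
$$
\frac12\sum_t\Big\{\frac{\varepsilon_t^2u_t}{1+u_t}-\log(1+u_t)\Big\}=\frac12\sum_tu_t(\varepsilon_t^2-1)-\frac14\sum_tu_t^2+O_P(\delta_H).
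$$
The $2n$ outer dates contribute $o_P(1)$. By Section S.3, the first sum is $S_T(\phi)+o_P(1)$ and the second converges to $\mathcal I(x)\|\phi\|^2$.

This expansion also holds for the returns alone. Replacing the initial state by a fixed one changes each variance path by a geometrically decaying amount, while $|\Delta_t|\le C\delta_H$ for both starting points. Splitting the sum after $M$ dates shows that the log-likelihood ratio changes by $o_P(1)$. So the likelihood ratio is within $o_P(1)$ of a function of the returns. It is uniformly integrable, because it and its lognormal limit both have mean one. It is therefore within $o_P(1)$ of its conditional expectation given the returns, which is their likelihood ratio.

**The bound and its attainment.** The experiments are locally asymptotically normal with squared norm $\mathcal I(x)\|\phi\|^2/2$. The target satisfies $\delta_H^{-1}\mathcal K(f_\phi-f)(x)=\int K\phi$, and this functional has squared dual norm $2\|K\|^2/\mathcal I(x)$. The local asymptotic minimax theorem bounds the risk below by that of a centered normal variable with this variance (van der Vaart and Wellner, 1996, Theorem 3.11.5).

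By (S.16), the normalized error of $\mathcal K\tilde f(x)$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $\int K\phi$. Le Cam's third lemma gives
$$\delta_H^{-1}\mathcal K(\tilde f-f_\phi)(x)\Rightarrow N(0,2\|K\|^2/\mathcal I(x))$$
under every $\mathbb P_\phi$. This proves attainment. ∎

## S.5 Proof of Corollary 1

Apart from the fits, the statistic depends only on $X_{t-n},\dots,X_t$. By mixing, we may replace this segment by the independent copy and relabel $t$ as $0$. Every sequence of sample sizes has a subsequence satisfying the summability condition of Theorem 2. It is enough to work along such a subsequence.

**Linearizing the forecast.** Put $u=\mathcal K\tilde f-f$ and fix a sufficiently small $c>0$. By Theorem 1, (S.3), (S.13) and a union bound, the following statements hold with probability tending to one:

- Every $X_{-k}$ with $k\le M$ is regular.
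- The cells in each $\mathcal U_{X_{-k}}$ are nonexceptional and satisfy $|\tilde f-f|\le T^c\delta$.
- The $q$ initial forecast errors are at most $T^c\delta$.

Within distance $h$ of these states, we then have
$$|u|\le CT^c\delta,\qquad|\nabla u|\le CT^c\delta/H+CH^{\min(\beta-1,1)}.$$
Induction and contraction keep all forecast errors below a constant times $T^c\delta$, which is $\ll h$. For small $c$, a Taylor expansion of each update has remainder $\ll\delta$. Hence
$$\bar s_0-s_0=\sum_{k=0}^M\Gamma_{-k,k}u(X_{-k})+o_P(\delta_H)=\sum_{k=0}^M\Gamma_{-k,k}\mathcal K\zeta(X_{-k})+o_P(\delta_H).$$
The second equality uses Theorem 1, (S.14) and $H^\beta=o(\delta_H)$.

**The conditional limit.** Almost surely, the states $X_{-k}$ are distinct and belong to $\mathcal X_0$. Conditionally on the copy, Theorem 2 applies to any fixed number of terms. By (S.15), the terms with $k>k_0$ at regular states have total conditional mean absolute value at most
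$$C\delta_H\sum_{k>k_0}D^{k/q}\pi(X_{-k})^{-1/2}.$$
This series converges almost surely. Indeed, $P[\pi(X)^{-1/2}]=\int\pi^{1/2}$, which is finite by Cauchy–Schwarz because $X$ has all moments. The conditional limit of $(\bar s_0-s_0)/\delta_H$ is therefore centered normal with variance
$$\tau^2=\kappa\|K\|^2\sum_{k\ge0}\Gamma_{-k,k}^2/\mathcal I(X_{-k})\in(0,\infty).$$

**Studentization.** With probability tending to one, for all $k\le M$, the points $\hat X_{-k}$ and $X_{-k}$ share a cell, $|\hat\Gamma_{-k,k}-\Gamma_{-k,k}|\ll1$, and $\pi(X_{-k})\ge M^{-3}$. The last claim follows from the moment bound just used. By (S.17), $\hat{\mathcal I}(\hat X_{-k})$ is at least a constant times $\pi(X_{-k})$, and it converges to $\mathcal I(X_{-k})$ for each fixed $k$. Thus $\hat\tau_0^2/\delta_H^2\to\tau^2$ in probability, and the result follows. ∎

## S.6 Proof of Theorem 4

The bandwidth $h=H^2$ is admissible, so Lemmas S.1 and S.2 apply. Indexing their families additionally by $x\in\mathcal C$ adds only $O(\log T)$ to the log-cardinality. Up to factors $T^{o(1)}$,
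$$T^{-1/2}=H^{\beta+d/2},\qquad\delta_H=H^\beta,\qquad\delta=H^{\beta-d/2}.$$
The condition $\beta>2d+1$ gives $\delta^2/H\ll H^{\beta+d}$.

**Comparing the normal equations.** Let $f_x$ be the Taylor polynomial of $f$ at $x$, and subtract it from both local polynomial fits. Let $k$ be $K_x$ times a monomial in $(\cdot-x)/H$. By Lemma S.1, uniformly on $\mathcal C$, the oracle Gram matrix has least eigenvalue at least $cH^d$. The oracle right-hand sides $P_T[k(X)\{Y^2-f_x(X)\}]$ are $\tilde O(H^{\beta+d})$. By (S.3), the two Gram matrices differ by $\tilde O(\delta/H)\ll H^d$. It remains to show that the right-hand sides differ by $\ll H^{\beta+d}$.

With $e=e^{(M-1)}$ and $k_1=k\,(f-f_x)$, their difference is
$$P_T[\{k(\hat X)-k(X)\}V]+P_T[k_1(\hat X)-k_1(X)]+P_T[k(\hat X)\{s-f(\hat X)\}].$$
The first summand has $P$-mean zero, so (S.2) bounds it by $\tilde O(\delta^2/H)$. The function $k_1$ has Lipschitz constant $CH^{\beta-1}$, so the second is $\tilde O(H^{\beta-1}\delta)=\tilde O(\delta^2/H)$. By Taylor's theorem, (S.3) and (S.2), the third equals
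$$-P[k(X)\mathsf Be]+\tilde O(\delta^2/H)=-P[\psi(X)e]+\tilde O(\delta^2/H).$$
Here the Markov property gives
$$\psi(z)=\sum_{j=1}^qP[b_{j,j}\,k(X_j)\mid X_0=z].$$

**Using the preceding regression.** The state update is
$$z\mapsto(\sqrt{f(z)}\,\varepsilon,z_1,\dots,z_{p-1},f(z),z_{p+1},\dots,z_{d-1}).$$
Its gradient has Hölder norm of order $\beta-1$ at most $C(1+|\varepsilon|)$. We may therefore differentiate under the expectation. The function $\psi$ is bounded, has Lipschitz constant $C/H$, and has Hölder norm of order $\beta-1$ at most $CH^{1-\beta}$.

Its cellwise Taylor polynomial $\psi_h\in\mathcal V$ has error at most $C(h/H)^{\beta-1}=CH^{\beta-1}$ on the cells. With $X'=\hat X^{(M-1)}$, it follows that $\|\psi_h(X')-\psi(X)\|_2\lesssim\delta/H$. Each step in the chain
$$P[\psi(X)e]\approx P[\psi_h(X')e]\approx P_T[\psi_h(X')e]\approx P_T[\psi_h(X')V]\approx P_T[\psi(X)V]$$
thus has error $\tilde O(\delta^2/H)$. The four steps use Cauchy–Schwarz, (S.2), (S.4) and (S.2), respectively.

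Finally, (S.1) gives $\|\psi\|_2^2\le CH^{d+1}$. By Lemma S.1, uniformly on $\mathcal C$,
$$|P_T[\psi(X)V]|\lesssim H^{(d+1)/2}T^{-1/2}+T^{-1}\ll H^{\beta+d}.$$
This completes the proof. ∎

## S.7 Proof of Proposition 1

Given $X_{-d}=z$, write $X_0=F_z(u)$ with $u=(Y_{-d},\dots,Y_{-1})$. The derivative of $F_z$ is bounded and $\alpha$-Hölder in $(z,u)$, where $\alpha=\min(\beta-1,1)$. Its determinant is $\pm\det\mathcal J$. Uniformly in $z$, the conditional density of $u$ has sub-Gaussian tails, has local Lipschitz constant $C(1+|u|)$, and is bounded below on compact sets.

**Regularity of the stationary law.** For small $\tau$, cover $\{|u|_\infty\le\log(1/\tau)\}$ by disjoint cubes of side $\tau$. Discard the cubes at whose center the absolute determinant is below $\tau^{\alpha/2}$. By the moment condition, their mass averaged over $z$ is $O(\tau^{a\alpha/2})$. Replace the density by its average on each remaining cube. This replacement and the omitted tail cost $O\{\tau\log^{d+1}(1/\tau)\}$ in total variation.

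On a remaining cube, $F_z=L\circ(\mathrm{id}+E)$. Here $L$ is affine with inverse Lipschitz constant at most $C\tau^{-\alpha/2}$. The map $E$ vanishes at the center and has derivative $O(\tau^{\alpha/2})$. By a change of variables, the images of the uniform law under $F_z$ and under $L$ differ by $O(\tau^{\alpha/2})$ in total variation. A translation of length $\tau^2$ changes the latter image by $O(\tau^{1-\alpha/2})$.

Summing over cubes and averaging over $z$, the laws of $X_0+w$ and $X_0$ differ by at most $C|w|^\eta$ in total variation, for some $\eta>0$. A measure that is continuous under translation in total variation is absolutely continuous. This proves Assumption 4.

**Mixing.** Choose a realized return history for which $\det\mathcal J\ne0$, and let $(z_0,u_0)$ be the corresponding values. By the inverse function theorem, for all $z$ near $z_0$, the law of $F_z(u)$ dominates a fixed multiple of Lebesgue measure on a fixed ball.

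By contraction, returns close to a long enough segment of that history bring every state in $\mathbb R^p\times[B_{\min},B_{\max}]^q$ near $z_0$. The probability of such returns is bounded below uniformly in the starting state. Doeblin's condition follows. The chain is therefore uniformly ergodic and geometrically $\beta$-mixing, which proves Assumption 3. ∎
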